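# VARIATION OF THE DIRECTIONAL DERIVATIVE OF A MINIMAX FUNCTION

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* minimax functions, parametric convex optimization, $p$-variation, Alexandrov's theorem, Hölder continuous gradient.

## 1. INTRODUCTION

A FORMULA for the derivative of an optimal value is useful to the extent that this derivative still predicts the value after the parameter has moved. For a real valued function $L$ on $X\times U_0\times V_0$, with $X=[0,1]^n$, we ask how the directional derivative $\mathrm Dh(x;d)$ of
$$h(x)=\sup_{v\in V_0}\inf_{u\in U_0}L(x,u,v)=\inf_{u\in U_0}\sup_{v\in V_0}L(x,u,v)\tag{1.1}$$
can vary with $x$, and which functions $h$ occur. Following Danskin [11], Dem'yanov and Hogan [16], Correa and Seeger [10] proved under semicontinuity hypotheses that
$$\mathrm Dh(x;d)=\sup_{v\in V(x)}\inf_{u\in U(x)}\mathrm D_xL(x,u,v;d),\tag{1.2}$$
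where $U(x)\times V(x)$ is the set of saddle points. See also Milgrom and Segal [19].

The results known to us beyond the first order require more structure. A max function of uniformly smooth data is convex up to a quadratic term [20]. Its derivative therefore has bounded variation on segments, and Alexandrov's theorem [1] gives it a second-order expansion almost everywhere. Such an expansion also exists when $h$ is itself convex-concave (see [21]). Otherwise one assumes second-order conditions at the solutions [8, 12], or works with definable data [5, 7]. In the converse direction, very general functions have been represented by saddle problems over unrestricted index sets [14] and by bilevel programs [6]. These constructions do not give convex programs of finite dimension.

We suppose that $V_0$ is a bounded subset of $\mathbb R^m$ and that $\nabla_xL$ is bounded and Lipschitz in $(x,v)$, uniformly in $u$. The set $U_0$ is arbitrary. In Section 2 we prove that $\mathrm Dh(\cdot\,;d)$ has finite $p$-variation on segments parallel to $d$, for every $p>m+1$ (theorem 2.1). We also obtain a substitute for Alexandrov's theorem (theorem 2.2): at almost every $x$,
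$$h(x+d)=h(x)+\langle\nabla h(x),d\rangle+O(|d|^{1+\alpha})\quad\text{for all }\alpha<\frac1{m+1}.\tag{1.3}$$
No convexity, uniqueness or growth condition is needed. An example, in which $L$ is not required to be convex-concave, shows that both thresholds are exact.

Sections 3 and 4 contain the converse. Our main result (theorem 4.1) concerns one parameter, with $m$ allowed to be any integer. It states that *the above minimax functions are exactly the primitives of the functions having finite $p$-variation for some $p<\infty$*. Moreover, each of them is the optimal value of a convex program
$$\min\{a_0+xb_0\ :\ a_i+xb_i\le0\ (1\le i\le m),\ (a,b)\in U_0\}$$
satisfying Slater's condition, where $U_0\subset\mathbb R^{2m+2}$ is compact, convex and independent of $x$. For any number of parameters, every function with a Hölder continuous gradient is the value of such a program (theorem 4.2).

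In Section 5 we deduce a characterization up to sets of small measure for every $n$. We also show that two constraints suffice for a value function with no second-order expansion at any point, and that no positive exponent in (1.3) is valid for all convex programs. The best exponent for convex programs with a given number of constraints is bounded on both sides, but not determined.

## 2. VARIATION OF THE DIRECTIONAL DERIVATIVE

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball and $e_1,\dots,e_n$ for the canonical basis of $\mathbb R^n$.

*Definition 2.1.* Let $m\ge1$. A function $h:X\to\mathbb R$ belongs to $\mathcal M_m$ if there are nonempty sets $U_0,V_0$ and a function $L:X\times U_0\times V_0\to\mathbb R$ such that:

(P1) $V_0$ is a bounded subset of $\mathbb R^m$.

(P2) Each $L(\cdot,u,v)$ is differentiable and, for some $K>0$ and all values of the arguments,
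$$|\nabla_xL(x,u,v)|\le K,\qquad|\nabla_xL(x,u,v)-\nabla_xL(x',u,v')|\le K(|x-x'|+|v-v'|).$$

(P3) Both equalities in (1.1) hold for every $x\in X$.

A function $g$ on an interval has *finite $p$-variation*, where $p\ge1$, if the sums $\sum_j|g(t_j)-g(t_{j-1})|^p$ are bounded over all finite increasing sequences. We measure the distance of $h$ from an affine function by
$$\omega(x,r)=\min_{q\in\mathbb R^n}\operatorname{Lip}\big(h-\langle q,\cdot\rangle;\ X\cap B(x,r)\big),$$
where $\operatorname{Lip}$ is the least Lipschitz constant on the indicated set. In this section $C$ denotes constants depending only on $n$, $m$, $K$ and the diameter of $V_0$.

**THEOREM 2.1.** Let $h\in\mathcal M_m$, $|d|=1$ and $[x_0,x_0+Td]\subset X$. Then $h$ is Lipschitz, and $g(t)=\mathrm Dh(x_0+td;d)$ exists and is right continuous on $[0,T[$. For $0\le t_0<\dots<t_N<T$,
$$\sum_{j=1}^N|g(t_j)-g(t_{j-1})|\le CN^{m/(m+1)}.\tag{2.1}$$
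In particular, $g$ has finite $p$-variation for every $p>m+1$.

**THEOREM 2.2.** Let $h\in\mathcal M_m$. For $r>0$ and $0<a\le1$, the Lebesgue outer measure satisfies
$$\operatorname{meas}\{x\in X:\omega(x,r)>a\}\le C\,r\,a^{-m-1}.\tag{2.2}$$
Let $0<\alpha<1/(m+1)$. At every $x$ outside a set of Hausdorff dimension at most $n-1+(m+1)\alpha<n$, the function $h$ is differentiable and there is $C_x$ such that
$$|h(y)-h(z)-\langle\nabla h(x),y-z\rangle|\le C_x\,r^\alpha|y-z|\tag{2.3}$$
for all $r>0$ and $y,z\in X\cap B(x,r)$.

Inequality (2.1) bounds the modulus of variation introduced by Chanturiya [9]. The two proofs rest on three lemmas, in which we use a form of the approximate convexity of Jofré, Luc and Théra [17]. A function $f$ is called *$\varepsilon$-concave* on a convex set $S$ if for each $z\in S$ there is $q_z$ with
$$f(y)\le f(z)+\langle q_z,y-z\rangle+\varepsilon|y-z|\quad\text{for all }y\in S.$$
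It is *$\varepsilon$-convex* if $-f$ is $\varepsilon$-concave.

**LEMMA 2.1.** Let $h\in\mathcal M_m$, $\bar h=h-\frac K2|\cdot|^2$ and $\Lambda=K(1+\sqrt n)+1$. For each $\varepsilon\in\,]0,1]$, the function $\bar h$ is the maximum of at most $C\varepsilon^{-m}$ functions which are $\varepsilon$-concave and $\Lambda$-Lipschitz on $X$.

*Proof.* For each $t\in X$ and each $s\in X$, use (P3) to choose sequences $\{u_t^j\}$ and $\{v_s^l\}$ with
$$\sup_vL(t,u_t^j,v)\to h(t),\qquad\inf_uL(s,u,v_s^l)\to h(s).$$
After extracting subsequences, $v_s^l$ converges to some $v_s\in\operatorname{cl}V_0$. By Ascoli's theorem we may also suppose that $\nabla_xL(t,u_t^j,\cdot)-Kt$, extended by continuity to $\operatorname{cl}V_0$, converges uniformly to a $K$-Lipschitz map $k(t,\cdot)$. We have $|k|\le\Lambda-1$.

As in [10, lemma 2.1], we compare the two problems at a mixed pair:
$$\begin{aligned}\inf_uL(s,u,v_s^l)-\sup_vL(t,u_t^j,v)&\le L(s,u_t^j,v_s^l)-L(t,u_t^j,v_s^l)\\&\le\langle\nabla_xL(t,u_t^j,v_s^l),s-t\rangle+\tfrac K2|s-t|^2.\end{aligned}$$
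In the limit this becomes
$$\bar h(s)\le\bar h(t)+\langle k(t,v_s),s-t\rangle\quad\text{for all }s,t\in X.\tag{2.4}$$
In particular $\bar h$ is Lipschitz, hence bounded.

Choose $w_1,\dots,w_M\in\operatorname{cl}V_0$, with $M\le C\varepsilon^{-m}$, so that each point of $\operatorname{cl}V_0$ is within $\varepsilon/K$ of one of them. Put
$$\Theta_\mu(z)=\inf_{t\in X}\{\bar h(t)+\langle k(t,w_\mu),z-t\rangle+\varepsilon|z-t|\}.$$
This function is finite and $\Lambda$-Lipschitz. It is $\varepsilon$-concave: take for $q_z$ an accumulation point of $k(t,w_\mu)$ along a minimizing sequence. The choice $t=z$ shows that $\Theta_\mu\le\bar h$. By (2.4), $\Theta_\mu(s)\ge\bar h(s)$ whenever $|v_s-w_\mu|\le\varepsilon/K$. Hence $\bar h=\max_\mu\Theta_\mu$. ∎

For a function $f$ of one variable, let $\sigma[s,t]=(f(t)-f(s))/(t-s)$. The *bend* of $f$ at a triple $t^-<s<t^+$ is $\sigma[t^-,s]-\sigma[s,t^+]$. Triples are *nonoverlapping* if their intervals $]t^-,t^+[$ are disjoint. Segments of $X$ are parametrized by arc length.

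**LEMMA 2.2.** Let $f$ be the maximum of $M$ functions which are $\varepsilon$-concave and $\Lambda$-Lipschitz on an interval. The sum of the bends of $f$ at $N$ nonoverlapping triples is at most $2M\Lambda+4\varepsilon N$.

*Proof.* Let first $M=1$. For $x<y<z$ we have $\sigma[y,z]\le q_y+\varepsilon\le\sigma[x,y]+2\varepsilon$. Number the triples from left to right. Applying this inequality at most twice gives
$$\sigma[t_{j+1}^-,s_{j+1}]\le\sigma[s_j,t_j^+]+4\varepsilon.$$
The sum of the bends is therefore at most $\sigma[t_1^-,s_1]-\sigma[s_N,t_N^+]+4\varepsilon N\le2\Lambda+4\varepsilon N$.

In general, assign each triple to one of the $M$ functions which equals $f$ at the middle point. This function is at most $f$ at the end points, so its bend is at least that of $f$. Adding the $M$ estimates proves the lemma. ∎

**LEMMA 2.3.** Let $f$ be $\varepsilon$-convex on $B(x,\rho)$, where $\rho=2\sqrt n\,r$. Suppose that $D\ge0$ and
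$$f(x+\rho e_i)+f(x-\rho e_i)-2f(x)\le D\rho\qquad(1\le i\le n).$$
Then, for some $q$, the function $f-\langle q,\cdot\rangle$ is $10\sqrt n(D+\varepsilon)$-Lipschitz on $B(x,r)$.

*Proof.* For each $z$ in the larger ball there is $q_z$ such that, on that ball,
$$f(y)\ge f(z)+\langle q_z,y-z\rangle-\varepsilon|y-z|.\tag{2.5}$$
Subtracting an affine function, we suppose $f(x)=0$ and $q_x=0$. Then $f\ge-\varepsilon\rho$, and so $f(x\pm\rho e_i)\le(D+\varepsilon)\rho$.

Each $z\in B(x,2r)$ is a convex combination of the points $x\pm\rho e_i$. Averaging (2.5) over these points gives $f(z)\le(D+3\varepsilon)\rho$. For $z\in B(x,r)$ with $q_z\ne0$, take $y=z+rq_z/|q_z|$ in (2.5). This yields $|q_z|\le2\sqrt n(D+4\varepsilon)+\varepsilon$. The conclusion follows from $f(z)-f(y)\le(|q_z|+\varepsilon)|y-z|$. ∎

*Proof of theorem 2.1.* The quadratic term changes $g$ by a function of variation at most $K\sqrt n$, so we may work with $\bar h$ on the segment. Apply lemmas 2.1 and 2.2 with $\varepsilon=N^{-1/(m+1)}$. The sum of the bends of $\bar h$ at $N$ or fewer nonoverlapping triples is then at most $CN^{m/(m+1)}$.

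Let $I_1,J_1,\dots,I_N,J_N$ be disjoint nondegenerate compact intervals, listed from left to right. Inserting the interval that separates $I_j$ from $J_j$ writes $\sigma(I_j)-\sigma(J_j)$ as a sum of two bends. The first triples form a nonoverlapping family, and so do the second ones. Thus
$$\sum_j(\sigma(I_j)-\sigma(J_j))\le CN^{m/(m+1)}.$$
The opposite sum satisfies a bound of the same form, since
$$\sum_j(\sigma(J_j)-\sigma(I_j))=\sigma(J_N)-\sigma(I_1)+\sum_{j<N}(\sigma(J_j)-\sigma(I_{j+1})).$$
We apply these bounds separately to the pairs of each sign, and obtain
$$\sum_{j=1}^N|\sigma(I_j)-\sigma(J_j)|\le CN^{m/(m+1)}.\tag{2.6}$$
By continuity, the intervals in (2.6) may share end points.

Fix $t<T$. The slopes $\sigma(I)$, for $I\subset\,]t,t+\delta[$, have a limit as $\delta\to0^+$. Otherwise there would be $a>0$ and arbitrarily long families as above with $|\sigma(I_j)-\sigma(J_j)|\ge a$, contrary to (2.6). Since $[t,s]$ is a limit of such intervals, $g(t)$ exists and equals this limit, and $g$ is right continuous at $t$. Letting $I_j$ and $J_j$ shrink from the right to $t_{j-1}$ and $t_j$ gives (2.1).

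Finally, apply (2.1) to the end points of the $k$ largest increments in a subdivision. The $k$th largest increment is at most $Ck^{-1/(m+1)}$, and the $p$th powers of these numbers are summable when $p>m+1$. ∎

*Proof of theorem 2.2.* We may suppose $Kr\le a/2$, for otherwise (2.2) is trivial. Put
$$\varepsilon=\frac a{1220n},\qquad\rho=2\sqrt n\,r,\qquad\rho'=2\sqrt n\,\rho,$$
and write $\bar h=\max_\mu\Theta_\mu$ as in lemma 2.1. We discard the points $x$ for which one of the following holds:

(i) $x$ is within $\rho'$ of the boundary of $X$;

(ii) some $\Theta_\mu$ has bend greater than $5\varepsilon$ at some triple $(x-\rho'e_i,x,x+\rho'e_i)$;

(iii) $\bar h$ has bend less than $-\varepsilon$ at some triple $(x-\rho e_i,x,x+\rho e_i)$.

The first set has measure at most $Cr$. For the second, fix $\mu$, $i$ and a line parallel to $e_i$. By lemma 2.2 with $M=1$, a $2\rho'$-separated set of such points on this line has at most $2\Lambda/\varepsilon$ elements. These points therefore occupy a length at most $Cr/\varepsilon$. Fubini's theorem and summation over $\mu$ and $i$ bound the measure of the second set by $Cr\varepsilon^{-m-1}$. In case (iii), inequality (2.6) allows at most $C\varepsilon^{-m-1}$ points that are $2\rho$-separated on each line, and we get the same bound.

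Let $x$ be a remaining point. By lemma 2.3 applied to $-\Theta_\mu$, each $\Theta_\mu$ differs on $B(x,\rho)$ from a linear function by a $60\sqrt n\,\varepsilon$-Lipschitz function. Their maximum $\bar h$ is consequently $60\sqrt n\,\varepsilon$-convex on that ball. We apply lemma 2.3 again, now to $\bar h$ with $D=\varepsilon$, and restore the quadratic term. This gives
$$\omega(x,r)\le610n\varepsilon+Kr\le a,$$
and (2.2) is proved.

Now let $E_j=\{x:\omega(x,2^{-j})>2^{-j\alpha}\}$. Every $y\in X$ within $2^{-j}$ of $E_j$ satisfies $\omega(y,2^{1-j})>2^{-j\alpha}$. By (2.2) and a comparison of volumes, $E_j$ is covered by $C2^{j(n-1+(m+1)\alpha)}$ balls of radius $2^{-j}$. Thus $\limsup_jE_j$, together with the boundary of $X$, satisfies the stated dimension bound.

For any other $x$, let $q_j$ attain the minimum defining $\omega(x,2^{-j})$. For large $j$ we have $|q_j-q_{j+1}|\le2\cdot2^{-j\alpha}$. Hence $q_j$ tends to a vector $q$, with $|q_j-q|=O(2^{-j\alpha})$. This proves $q=\nabla h(x)$ and gives (2.3) for small $r$. For the other values of $r$ it suffices that $h$ is Lipschitz. ∎

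The thresholds in both theorems cannot be improved.

*Example 2.1.* Let $n=1$ and $m\ge1$. We construct $h\in\mathcal M_m$ whose right derivative has infinite $p$-variation for every $p<m+1$, and which admits no expansion (1.3) with $\alpha>1/(m+1)$ at any point.

Put $n_j=(j+2)!$ for $j\ge0$. For $j\ge1$, put $l_j=n_j-n_{j-1}-1$ and $N_j=n_j+ml_j$, so that $N_j/n_j\to m+1$. Let $\beta_i(t)=\lfloor2^it\rfloor\bmod2$ be the $i$th binary digit of $t\ge0$. Cut the digits of ranks $n_j+1,\dots,N_j$ into $m$ groups of length $l_j$, and read them as a vector $w_j(t)\in\{0,\dots,2^{l_j}-1\}^m$. Define
$$g(t)=\sum_{j\ge1}2^{-n_j}\beta_{N_j}(t),\qquad v(t)=\sum_{j\ge1}2^{-n_j}w_j(t),\qquad h(x)=\int_0^xg.$$
In each coordinate of $v$, the terms of index greater than $j$ have sum in $[0,2^{-n_j-1}]$.

Given $s<t$, let $j$ be the first index with $\lfloor2^{N_j}s\rfloor\ne\lfloor2^{N_j}t\rfloor$. The oscillation of $g$ on $[s,t]$ is at most $2^{1-n_j}$. If $w_j(s)\ne w_j(t)$, then $|v(s)-v(t)|\ge2^{-n_j-1}$. Otherwise the two integer parts differ by a multiple of $2^{N_j-n_j}$, and $t-s\ge2^{-n_j-1}$. In both cases
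$$\operatorname{osc}_{[s,t]}g\le4\big(|v(s)-v(t)|+t-s\big).\tag{2.7}$$

Take $U_0=[0,1]$ and $V_0=[0,1]^m$. With $\sigma$ denoting the slopes of $h$, let
$$\begin{aligned}k(u,v)&=\sup_{u<t\le2}\{\sigma[u,t]-4(t-u)-4|v-v(t)|\},\\L(x,u,v)&=h(u)+(x-u)k(u,v)+4(x-u)^2.\end{aligned}$$
Properties (P1) and (P2) are clear. For $x>u$, the definition gives $k(u,v(x))\ge\sigma[u,x]-4(x-u)$. For $x<u$, (2.7) gives $k(u,v(x))\le\sigma[x,u]+4(u-x)$. Hence
$$L(x,u,v(x))\ge h(x)=L(x,x,v)$$
for all $u$ and $v$, which proves (P3).

On each dyadic interval of length $2^{1-N_j}$, the means of $g$ over the two halves differ by exactly $2^{-n_j}$. As $2^{N_j-1}2^{-pn_j}\to\infty$ for $p<m+1$, the $p$-variation is infinite. The corresponding second difference of $h$ is $2^{-n_j-N_j}$. An expansion (1.3) at $x$ would make it $O(2^{-(1+\alpha)N_j})$ on the intervals containing $x$, and this forces $\alpha\le1/(m+1)$.

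## 3. ANALYSIS OF THE BILINEAR CASE

Example 2.1 uses a strongly nonlinear dependence on $v$, whereas a Lagrangian is affine in its multiplier. To prescribe the value of a convex program we need a path of multipliers whose past and future are separated by a hyperplane at every instant, with a margin much larger than the elapsed time. A bounded path in $\mathbb R$ cannot do this, but one in the plane can.

**PROPOSITION 3.1.** For every $\alpha\in\,]0,1]$ there are an integer $m(\alpha)$ and continuous maps $\gamma,\nu:[0,1]\to\mathbb R^{m(\alpha)}$ such that
$$(s-t)\,\langle\nu(t),\gamma(s)-\gamma(t)\rangle\ge|s-t|^{1+\alpha}\quad\text{for all }s,t\in[0,1].\tag{3.1}$$
One can take $m(\alpha)\le C\alpha^{-3}\log^3(2/\alpha)$, with an absolute constant $C$, and $m(\alpha)=2$ when $\alpha\ge0.999$.

For $\alpha$ near $1$, these paths are closely related to the vertical curves of the Heisenberg group. Irregular vertical curves were studied by Kozhevnikov [18], and Antonelli and Young [3] constructed examples of Hausdorff dimension greater than $2$. Here we need a uniform margin and arbitrarily small $\alpha$, and we give a direct proof. Reusing the same coordinates at widely separated scales is Assouad's idea [4]. The random choice of frequencies below parallels the low rank approximation of the "greater than" matrix in [2].

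On $\mathbb C^N$ let $[w,w']=\operatorname{Im}\sum_k\overline{w_k}\,w'_k$. This form is real bilinear and antisymmetric, and $|[w,w']|\le|w||w'|$.

**LEMMA 3.1.** Let $\xi_1,\dots,\xi_N>0$, $\lambda>1$ and $0<b<1$. Put
$$W(t)=N^{-1/2}(e^{i\xi_kt})_{k\le N},\qquad\varphi(\theta)=\frac1N\sum_k\sin\xi_k\theta,$$
$$\psi(\theta)=\varphi(\theta)-\frac{2b}{1-b}|W(\theta)-W(0)|.$$
With $W_j(t)=W(\lambda^jt)$, define the continuous functions
$$w=\sum_{j\ge0}b^jW_j,\qquad z=-\sum_{0\le j<l}b^{j+l}[W_j,W_l].$$
Then $\kappa(t,s)=[w(t),w(s)-w(t)]+z(s)-z(t)$ is antisymmetric, and
$$\kappa(t,t+\theta)\ge\sum_{j\ge0}b^{2j}\psi(\lambda^j\theta).\tag{3.2}$$

*Proof.* All the series converge absolutely and uniformly. The first term of $\kappa$ equals $[w(t),w(s)]$, which gives the antisymmetry. Expand $\kappa$ with $s=t+\theta$. The diagonal terms are $b^{2j}\varphi(\lambda^j\theta)$. For $j<l$, the coefficient of $b^{j+l}$ is
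$$\begin{aligned}&[W_j(t),W_l(s)]+[W_l(t),W_j(s)]-[W_j(s),W_l(s)]+[W_j(t),W_l(t)]\\&\qquad=-[W_j(s)-W_j(t),\,W_l(s)+W_l(t)].\end{aligned}$$
Its absolute value is at most $2|W(\lambda^j\theta)-W(0)|$. Summing over $l>j$ gives (3.2). ∎

*Proof of proposition 3.1.* Set
$$\ell=40\alpha^{-1}\log(2/\alpha),\qquad\lambda=e^\ell,\qquad b=\frac1{50\ell}.$$
Then $\alpha\ell\ge2\log(50\ell)$, that is, $b^2\ge\lambda^{-\alpha}$.

Draw $\xi_1,\dots,\xi_N$ independently with density $1/(\ell\xi)$ on $[1,\lambda]$. The function $\operatorname{Si}(y)=\int_0^yx^{-1}\sin x\,dx$ satisfies $\operatorname{Si}(y)\le y$. It is at least $0.9$ for $y\ge1$, and at least $1.4$ for $y\ge2$. Distinguishing $\theta\le1/2$ from $\theta>1/2$, we find
$$\mathbb E\,\varphi(\theta)=\frac{\operatorname{Si}(\lambda\theta)-\operatorname{Si}(\theta)}\ell\ge\frac{0.4}\ell\qquad(1/\lambda\le\theta\le1).$$

By Hoeffding's inequality [15], an average of $N$ independent variables in $[-1,1]$ falls below its mean by $\delta$ with probability at most $e^{-N\delta^2/2}$. We use this with $\delta=0.1/\ell$ at the points of a $(10\lambda\ell)^{-1}$-net of $[1/\lambda,1]$ having at most $10\lambda\ell$ elements. Let $N$ be the least integer greater than $200\ell^2\log(10\lambda\ell)$, so that $N\le C\ell^3$. Some choice of the frequencies then gives $\varphi\ge0.3/\ell$ on the net.

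Since $\varphi$ is $\lambda$-Lipschitz, we have $\varphi\ge0.2/\ell=10b$ on $[1/\lambda,1]$. On $[0,1/\lambda]$, the function $\varphi$ is concave and vanishes at $0$. Therefore $\varphi(\theta)\ge10b\min(1,\lambda\theta)$ on $[0,1]$. Also $|W(\theta)-W(0)|\le2\min(1,\lambda\theta)$, and we obtain
$$\psi(\theta)\ge5b\min(1,\lambda\theta)\ \text{ on }[0,1],\qquad\psi\ge-2\ \text{ everywhere}.$$

For $0<\theta\le1$, choose $J\ge0$ with $\lambda^{-J-1}<\theta\le\lambda^{-J}$. The terms $j<J$ in (3.2) are nonnegative, so
$$\kappa(t,t+\theta)\ge b^{2J}\Big(5b-\frac{2b^2}{1-b^2}\Big)\ge4b\,\lambda^{-J\alpha}\ge4b\,\theta^\alpha.$$
Take $\gamma=(w,z)\in\mathbb R^{2N+1}$, and let $\nu(t)$ represent the linear form $(w',z')\mapsto([w(t),w']+z')/(4b)$. The antisymmetry of $\kappa$ gives (3.1) for both orders of $s$ and $t$.

For the planar case, take instead $N=1$, $\xi_1=1$, $b=1/5$ and $\lambda=25q$, where $q=1.004$. Then $\psi(\theta)\ge\sin\theta-\theta/2\ge\theta/3$ on $[0,1]$, and $\psi\ge-2$ everywhere. Add $t/(3(q-1))$ to $z(t)$, which preserves the antisymmetry of $\kappa$. With $J$ defined as before, (3.2) gives
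$$\kappa(t,t+\theta)\ge\frac{\theta q^{J+1}}{3(q-1)}-\frac{25^{-J}}{12}\ge\Big(\frac1{75(q-1)}-\frac1{12}\Big)25^{-J}\ge3\cdot25^{-J}.$$
Moreover,
$$|w(t+\theta)-w(t)|\le\theta\sum_{j\le J}(b\lambda)^j+2\sum_{j>J}b^j\le2\cdot5^{-J}.$$
Write $w=w_1+iw_2$, and put $\gamma=(w_2,\,z-w_1w_2)$ and $\nu=(2w_1,1)$. A direct expansion shows that
$$\langle\nu(t),\gamma(s)-\gamma(t)\rangle=\kappa(t,s)-(w_1(s)-w_1(t))(w_2(s)-w_2(t)).$$
For $|s-t|=\theta$, the last product is at most $2\cdot25^{-J}$ in absolute value. The left side thus has the sign of $s-t$ and absolute value at least $25^{-J}$. Since $\log25/\log25.1<0.999$, we have $25^{-J}\ge\theta^\alpha$ for $\alpha\ge0.999$. ∎

## 4. APPLICATIONS TO CONVEX OPTIMIZATION

Let $U_0$ be a convex subset of a real vector space, and let $f_0,\dots,f_m$ be real functions on $X\times U_0$, convex in $u$. Consider
$$h(x)=\inf\{f_0(x,u):u\in U_0,\ f_i(x,u)\le0,\ 1\le i\le m\}.\tag{4.1}$$
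Constraints that do not depend on $x$ can be included in $U_0$ and need not be counted in $m$.

**PROPOSITION 4.1.** Suppose that:

(i) $f_0$ is bounded, and the gradients $\nabla_xf_i$, $0\le i\le m$, exist and are bounded and Lipschitz in $x$, uniformly in $u\in U_0$;

(ii) for each $x\in X$ there is $\bar u\in U_0$ with $f_i(x,\bar u)<0$ for $1\le i\le m$.

Then $h\in\mathcal M_m$, so theorems 2.1 and 2.2 apply to $h$.

*Proof.* Let $L=f_0+\sum_{i\ge1}v_if_i$. By compactness of $X$, the points in (ii) can be chosen with $f_i(x,\bar u)\le-\eta$ for a fixed $\eta>0$. The multiplier theorem under Slater's condition gives, for each $x$, a vector $v\ge0$ with $h(x)=\inf_uL(x,u,v)$. Evaluation at $\bar u$ shows that $v$ lies in
$$V_0=\Big\{v\ge0:\sum_iv_i\le2\sup|f_0|/\eta\Big\}.$$
Thus $h\le\sup_{V_0}\inf_{U_0}L\le\inf_{U_0}\sup_{V_0}L\le h$, the last inequality coming from the feasible points. This is (P3), and (P2) follows from (i). ∎

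We single out a very special case of (4.1). Let $U$ be the space, of dimension $(m+1)(n+1)$, of affine maps $u=(u_0,\dots,u_m):\mathbb R^n\to\mathbb R^{m+1}$. By a *bilinear program with $m$ constraints* we mean the convex program
$$h(x)=\min\{u_0(x):u\in U_0,\ u_i(x)\le0,\ 1\le i\le m\},\tag{4.2}$$
where $U_0\subset U$ is compact and convex and contains a point with $u_1=\dots=u_m\equiv-1$. Its data are linear in $u$ and affine in $x$. They satisfy proposition 4.1, and also the hypotheses under which (1.2) is proved in [10, Section 4]. No smoothness is required of the boundary of $U_0$.

**THEOREM 4.1.** For $h:[0,1]\to\mathbb R$, the following are equivalent:

(a) $h\in\mathcal M_m$ for some $m$.

(b) $h(x)=h(0)+\int_0^xg$, where $g$ has finite $p$-variation for some $p<\infty$.

(c) $h$ is the value of a bilinear program.

If (a) holds, any $p>m+1$ is admissible in (b). If (b) holds, $Cp^3\log^3(2p)$ constraints suffice in (c), with an absolute constant $C$, and two suffice when $p\le1.001$.

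**THEOREM 4.2.** Let $0<\alpha\le1$, and let $h\in C^{1,\alpha}(X)$, that is, let $\nabla h$ be Hölder continuous with exponent $\alpha$ on $X=[0,1]^n$. Then $h$ is the value of a bilinear program with $n\,m(\alpha)$ constraints.

Both representations come from the next lemma.

**LEMMA 4.1.** Let $h:X\to\mathbb R$, $G:X\to\mathbb R^n$, $A:X\to\mathbb R^{m\times n}$ and $v:X\to\mathbb R^m$ be bounded. Suppose that, for all $x,t\in X$,
$$h(x)\le h(t)+\langle G(t),x-t\rangle+\langle A(t)(x-t),v(x)-v(t)\rangle.\tag{4.3}$$
Then $h$ is the value of a bilinear program with $m$ constraints.

*Proof.* Adding a constant vector, we suppose $v\ge0$. For $t\in X$, define $u^t\in U$ by
$$\begin{aligned}(u_1^t,\dots,u_m^t)(x)&=A(t)(x-t),\\u_0^t(x)&=h(t)+\langle G(t),x-t\rangle-\langle A(t)(x-t),v(t)\rangle.\end{aligned}$$
Let $\bar u$ be the constant map $(R,-1,\dots,-1)$, where $R=\sup_x\{h(x)+\sum_iv_i(x)\}$. The closed convex hull $U_0$ of $\bar u$ and all the $u^t$ is compact.

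Fix $x$. The inequality
$$u_0(x)+\sum_{i=1}^mv_i(x)u_i(x)\ge h(x)$$
holds for each $u^t$ by (4.3), and for $\bar u$ by the choice of $R$. Hence it holds on $U_0$, and every feasible $u$ has $u_0(x)\ge h(x)$. The point $u^x$ is feasible and gives equality. ∎

*Proof of theorem 4.1.* Proposition 4.1 gives (c) ⇒ (a). Theorem 2.1 gives (a) ⇒ (b), with $g$ the right derivative of $h$ and $g(1)$ arbitrary.

Assume (b). Let $S(t)$ be the supremum of $\sum_j|g(t_j)-g(t_{j-1})|^p$ over increasing sequences in $[0,t]$. Then $S$ is nondecreasing and $|g(s)-g(t)|^p\le|S(s)-S(t)|$. Put $\theta=S/(1+S(1))$ and $c=(1+S(1))^{1/p}$. Take $\gamma$ and $\nu$ from proposition 3.1 with $\alpha=1/p$. Since $\theta$ is nondecreasing,
$$\begin{aligned}h(x)-h(t)-g(t)(x-t)&\le c\,|x-t|\,|\theta(x)-\theta(t)|^{1/p}\\&\le c\,(x-t)\langle\nu(\theta(t)),\gamma(\theta(x))-\gamma(\theta(t))\rangle.\end{aligned}$$
This is (4.3) with $G=g$, $A=c\,\nu\circ\theta$ and $v=\gamma\circ\theta$. Lemma 4.1 gives (c) with $m(1/p)$ constraints. ∎

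*Proof of theorem 4.2.* For a suitable $c$, Taylor's formula and (3.1) give
$$\begin{aligned}h(x)-h(t)-\langle\nabla h(t),x-t\rangle&\le c\sum_{i=1}^n|x_i-t_i|^{1+\alpha}\\&\le c\sum_{i=1}^n(x_i-t_i)\langle\nu(t_i),\gamma(x_i)-\gamma(t_i)\rangle.\end{aligned}$$
Apply lemma 4.1 with $G=\nabla h$, $v(x)=(\gamma(x_i))_{i\le n}$ and $A(t)y=(c\,y_i\nu(t_i))_{i\le n}$. ∎

*Remark 4.1.* The implication (a) ⇒ (c) is a reduction principle. A one-parameter problem satisfying (P1)–(P3) may be nonconvex, infinite dimensional in $u$ and nonlinear in $x$. Its value is nevertheless exactly that of a finite dimensional convex program in which $x$ enters affinely.

## 5. APPLICATIONS IN SECOND-ORDER ANALYSIS

For several parameters, the preceding theorems determine the class of minimax functions up to sets of small measure. Say that $F:X\to\mathbb R$ is *nearly in* a class of functions if, for each $\eta>0$, it agrees with some member of the class outside a set of measure less than $\eta$.

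**COROLLARY 5.1.** For any $n$, the following are equivalent:

(a) For some $m$, $F$ is nearly in $\mathcal M_m$.

(b) For some $\alpha\in\,]0,1]$, $F$ is nearly in $C^{1,\alpha}(X)$.

(c) For some $m$, $F$ is nearly in the class of values of bilinear programs with $m$ constraints.

*Proof.* Theorem 4.2 and proposition 4.1 give (b) ⇒ (c) ⇒ (a). Let $h\in\mathcal M_m$ and $0<\alpha<1/(m+1)$. By theorem 2.2 there is a compact set $E$ in the interior of $X$, with complement of arbitrarily small measure, on which (2.3) holds with a common constant $M$. For $x,y\in E$ it follows that
$$|\nabla h(x)-\nabla h(y)|\le2M|x-y|^\alpha,\qquad|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le M|x-y|^{1+\alpha}.$$
By Whitney's extension theorem [22, chapter VI], these inequalities imply that $h|_E$ extends to a function of class $C^{1,\alpha}$ on $\mathbb R^n$. Hence (a) ⇒ (b). ∎

In particular, convexity of the program does not restore Alexandrov's theorem.

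**COROLLARY 5.2.** For every $\alpha\in\,]0,1[$ there is a bilinear program, with one parameter and $m(\alpha)$ constraints, whose value $h$ is continuously differentiable and satisfies
$$\limsup_{t\to0^+}\frac{|h(x+t)-h(x)-t\,\mathrm Dh(x;1)|}{t^{1+\alpha}}>0\quad\text{for every }x\in[0,1[.\tag{5.1}$$
For $\alpha=0.999$, it has two constraints and $U_0\subset\mathbb R^6$.

*Proof.* Take $h(x)=\sum_{j\ge0}\lambda^{-j(1+\alpha)}\cos\lambda^jx$, with $\lambda$ large. Its derivative is a Weierstrass function, Hölder continuous with exponent $\alpha$, so theorem 4.2 applies.

Given $x$ and a large $j$, put $\tau=\pi\lambda^{-j}$ and choose $y\in[x+\tau,x+2\tau]$ with $|\cos\lambda^jy|=1$. Separating the $j$th term from the others gives
$$|h(y+\tau)-2h(y)+h(y-\tau)|\ge\lambda^{-j(1+\alpha)}\Big(4-\frac{\pi^2}{\lambda^{1-\alpha}-1}-\frac4{\lambda^{1+\alpha}-1}\Big).$$
The bracket is positive for large $\lambda$. The three points lie in $[x,x+3\tau]$, and second differences vanish on affine functions. This proves (5.1). ∎

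*Remark 5.1.* The same irregularity can occur in the dependence of (1.2) on the direction. Write the Lagrangian of the program with two constraints as $L_0(u,v)+xL_1(u,v)$, with $V_0$ as in proposition 4.1. Let $H(y_0,y_1)$ be the saddle value of $y_0L_0+y_1L_1$ on $U_0\times V_0$. This function is positively homogeneous, so $\mathrm DH(0;(1,x))=h(x)$ for $x\in[0,1]$. By (5.1) and Alexandrov's theorem, $\mathrm DH(0;\cdot)$ is not a difference of sublinear functions. Thus $H$ is not quasidifferentiable at $0$ in the sense of Dem'yanov and Rubinov [13].

*Remark 5.2.* Let $\alpha_m$ be the supremum of the exponents for which (1.3) holds almost everywhere for all programs of proposition 4.1 with $m$ constraints. Theorem 2.2 and corollary 5.2 give
$$\frac1{m+1}\le\alpha_m\le\min\Big\{0.999,\ \frac{C\log m}{m^{1/3}}\Big\}\qquad(m\ge2).$$
For the whole class $\mathcal M_m$, the corresponding number is exactly $1/(m+1)$, by example 2.1. We do not know the value of $\alpha_m$. We also leave open the limiting cases $p=m+1$ and $\alpha=1/(m+1)$ in Section 2, and a characterization without exceptional sets for $n\ge2$.
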